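\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}^{2}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dB}{\hat{d}B}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pf}{\noindent{\it Proof:}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Differential games of partial information forward-backward doubly stochastic differential equations with correlated noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

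\noindent{\bf Abstract}\; We remove the independence of the two noises from the maximum principle of Hui and Xiao for partial information games of initial coupled forward-backward doubly stochastic differential equations. The forward noise $W$ and the backward noise $B$ need only be Brownian motions in a common filtration, so their correlation matrix $\rho(t)$ may be random. The state equation is then anticipating. We define its solutions by two local conditions, which are equivalent to the It\^{o} formulation for independent noises and to the Skorohod formulation for deterministic $\rho$ of norm less than one. For $C^1$ coefficients with bounded derivatives and the usual contraction condition, a solution always exists. It is unique if and only if the conditional expectation of $\rho(t)$ given the past of $W$ has operator norm less than one almost everywhere. Under this condition we prove a maximum principle for equilibrium points and saddle points, when the action sets are convex or the diffusions are uncontrolled, and a verification theorem under concavity. The payoffs may couple the two ends of the time interval. Equilibria can then depend on the correlation, as an explicitly solved linear-quadratic game shows.

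\section{Introduction}

A backward doubly stochastic differential equation (BDSDE) is driven by a Brownian motion $W$, integrated forward in time, and a Brownian motion $B$, integrated backward. Hui and Xiao \cite{HX} studied games of forward-backward systems of such equations (FBDSDEs), and they interpret $B$ as side information of use to some investors. One expects such information to be correlated with the market noise $W$, but the theory takes the two to be independent. We begin with a small game that shows the difficulty of dropping this assumption.

Fix $T>0$ and a filtered probability space $(\Omega,\F,(\HH_t),P)$ satisfying the usual conditions. Let $W\in\R^d$ and $B\in\R^\ell$ each be a standard $(\HH_t)$-Brownian motion. By the Kunita--Watanabe inequality,
$$d\langle W^j,B^k\rangle(t)=\rho^{jk}(t)\,dt$$
for a predictable $d\times\ell$ matrix process $\rho$ with operator norm $|\rho|_{\op}\le1$. The noises are independent when $\rho=0$. Let $\F^W_t$ be generated by $W$ on $[0,t]$ and $\F^B_{s,t}$ by the increments of $B$ on $[s,t]$, both completed. Put
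$$\F_t=\F^W_t\vee\F^B_{t,T},\qquad \bar\rho(t)=\E[\rho(t)\,|\,\F^W_t],$$
where we take an $(\F^W_t)$-predictable version of $\bar\rho$. States and controls at time $t$ are to be $\F_t$-measurable.

For $d=\ell=1$, $|\mu|<1$, $M\in\R$ and $\theta_1,\theta_2>0$, consider the system
\begin{equation}\label{ex1}
\left\{\begin{aligned}
-dY(t)&=\big(\mu Z(t)+v_1(t)\big)\dB(t)-Z(t)dW(t),&\quad Y(T)&=e^{W(T)-T/2},\\
dy(t)&=v_2(t)dW(t)-z(t)\dB(t),& y(0)&=MY(0),
\end{aligned}\right.
\end{equation}
where $\dB$ is the backward differential. Player $i$ chooses $v_i$ to maximize
\begin{equation}\label{ex2}
J_i(v_1,v_2)=-\frac12\,\E\Big[\theta_i\big(Y(0)-y(T)\big)^2+\int_0^Tv_i(t)^2dt\Big].
\end{equation}
Suppose that $\rho\in(0,1)$ is constant. The integral $\int Z\,dW$ is normally taken in the filtration $\F^W_t\vee\F^B_{0,T}$. But $W$ is now not a semimartingale there: $W-\rho B$ is a martingale, while $\rho B$ is known at time zero and has infinite variation. A change of measure cannot restore independence, because the law of $(W,B)$ is singular with respect to the product measure. If we orthogonalize the noises, the integrands still depend on the future of the integrators. With nonlinear coefficients we thus face a nonlinear anticipating system, and even the meaning of the state equation has to be settled.

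BDSDEs are due to Pardoux and Peng \cite{PP}, and coupled FBDSDEs to Peng and Shi \cite{PS}. Han, Peng and Wu \cite{HPW} proved a maximum principle for BDSDEs. Zhang and Shi \cite{ZS} treated fully coupled systems with nonconvex control domain and uncontrolled diffusions. Hui and Xiao \cite[Theorem 3.1]{HX} obtained the maximum principle for partial information games of initial coupled systems, which is the result we extend. Later, Ji, Wei and Zhang \cite{JWZ} added state constraints, and Song and Wang \cite{SW} added mean-field interaction. All these papers assume independent noises, as does the recent construction of BDSDEs from rough backward equations by Friz et al.\ \cite{FSZZ}. Wang, Wu and Xiong \cite{WWX} allow correlated state and observation noises in ordinary forward-backward systems, where no anticipation occurs.

Our tools have their origin in anticipating calculus. Pardoux and Protter \cite{PPr} integrated functions of a forward and a backward diffusion against a single Brownian motion. Nualart and Pardoux \cite{NP} approximated Skorohod integrals by sums in which the integrand is averaged and conditioned on the noise outside each interval. Duc and Nualart \cite{DN} studied Skorohod integral processes through their increments conditioned in this way, and Peccati, Thieullen and Tudor \cite{PTT} approximated them by products of forward and backward martingales. We borrow these three devices. The pairing of a conditional and a mean square condition in Definition \ref{def} also resembles L\^{e}'s stochastic sewing lemma \cite{Le}.

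To our knowledge, neither the state equation nor the game has been treated for correlated $W$ and $B$. We replace independence by the condition
\begin{equation}\tag{C}
|\bar\rho(t)|_{\op}<1\qquad dt\otimes dP\hbox{-a.e.}
\end{equation}
Under the smoothness and contraction hypothesis (H1) below, which corresponds to that of \cite{HX}, this condition is exact. If (C) holds, every control determines a unique state. If it fails, every control of every such system admits a continuum of states (Theorem \ref{wp}). Under (H1) and (C) we prove the maximum principle (Theorem \ref{mp}). It contains \cite[Theorem 3.1]{HX} as the case of $\rho=0$, common information, convex action sets and separated end payoffs.

Condition (C) holds whenever $|\rho|_{\op}<1$ a.e., with no uniform gap. It can even hold when $W$ is a functional of $B$. For $W=\int\mathrm{sgn}(B)\,dB$ we have $|\rho|=1$, but $\bar\rho=0$ by the symmetry $B\mapsto-B$. It fails for $B=W$ and for $B=\int\mathrm{sgn}(W)\,dW$.

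The main new step is Theorem \ref{transfer}, which identifies solutions for correlated noises with solutions for independent noises, one time at a time. The variational argument that follows it is classical. Section 2 constructs the state and formulates the games. Section 3 gives the necessary and the sufficient conditions. Section 4 solves the game \eqref{ex1}--\eqref{ex2}, and Section 5 concludes.

\section{Formulation of the problem}

\subsection{Doubly stochastic differentials with correlated noises}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices and $*$ for transposition. The norms of $L^2(P)$ and $L^2(dt\otimes dP)$ are $\|\cdot\|_2$ and $\|\cdot\|$. Let $\M$ be the space of jointly measurable processes $V$ with $\|V\|<\infty$ such that $V(t)$ is $\F_t$-measurable for a.e.\ $t$.

The $\sigma$-field $\F_t$ is generated by the pair of paths
$$\Theta(t)=\big(W(\cdot\wedge t),\ B(\cdot\vee t)-B(t)\big).$$
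Every $V\in\M$ is a.e.\ equal to a Borel function $\psi(t,\Theta(t))$. Indeed, these processes form a closed subspace. An element orthogonal to it satisfies $\E[V(t)1_A(\Theta(t))]=0$ for a.e.\ $t$ and all $A$ in a countable generating algebra, so it vanishes.

For $s\le t$ put $\G_{s,t}=\F^W_s\vee\F^B_{t,T}$ and $\E_{s,t}=\E[\,\cdot\,|\G_{s,t}]$. Note that $\G_{s,t}\subseteq\F_r$ for $r\in[s,t]$. Let $\pi_N$ be the partition of $[0,T]$ into $2^N$ equal intervals, and call their endpoints dyadic. The symbol $\sum_{\pi_N}$ denotes a sum over the intervals $[s,t]$ of $\pi_N$. For $V\in\M$ define
$$V^N(r)=\frac1{t-s}\int_s^t\E_{s,t}V(\tau)\,d\tau,\qquad r\in[s,t),\quad[s,t]\in\pi_N.$$
This is the conditional expectation on $[0,T]\times\Omega$ given the sets $[s,t)\times A$, $A\in\G_{s,t}$. These $\sigma$-fields increase with $N$, and $(r,\Theta(r))$ is measurable for their limit by continuity of the paths. The martingale convergence theorem gives
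\begin{equation}\label{avg}
\|V^N-V\|\to0.
\end{equation}

A \emph{quadruple} $(Y,a,G,Z)$ consists of elements of $\M$ with values in $\R^m$, $\R^m$, $\R^{m\times\ell}$ and $\R^{m\times d}$, where $Y(t)\in L^2(\F_t)$ is specified for every $t$.

\begin{definition}\label{def}
A quadruple satisfies
\begin{equation}\label{diff}
-dY(t)=a(t)\,dt+G(t)\,\dB(t)-Z(t)\,dW(t)
\end{equation}
if the following two conditions hold.
\begin{itemize}
\item[(D1)] $\E_{s,t}\big[Y(s)-Y(t)-\int_s^ta(r)dr\big]=0$ for all $0\le s<t\le T$.
\item[(D2)] $\sum_{\pi_N}\|R_{s,t}\|_2^2\to0$ as $N\to\infty$, where
$$R_{s,t}=Y(s)-Y(t)-G^N(s)\big(B(t)-B(s)\big)+Z^N(s)\big(W(t)-W(s)\big).$$
\end{itemize}
\end{definition}

The first condition prescribes the drift and the second prescribes the fluctuations. Both are preserved by linear combinations. The two stochastic integrals are not required to exist separately.

Take a \emph{reference space} carrying independent Brownian motions $W^\circ$ and $B^\circ$, and mark its objects with a circle. Since $\F^B_{t,T}$ is independent of $\HH_t$, the variables $\Theta(t)$ and $\Theta^\circ(t)$ have the same law for each $t$. The \emph{copy} of $V(t)=\psi(t,\Theta(t))$ is $V^\circ(t)=\psi(t,\Theta^\circ(t))$. Copying is a bijective isometry, both on $L^2(\F_t)$ and on $\M$, and it commutes with composition by Borel functions. For $r\in[s,t]$ it commutes with $\E_{s,t}$ on $L^2(\F_r)$, and the copy of a $\G_{s,t}$-measurable variable is the same for all such $r$. In general it does not preserve joint laws at two different times.

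We call a quadruple \emph{canonical} if its copy satisfies the It\^{o} equation
\begin{equation}\label{ito}
Y^\circ(t)=Y^\circ(T)+\int_t^Ta^\circ dr+\int_t^TG^\circ\,\dB^\circ-\int_t^TZ^\circ dW^\circ\quad\hbox{a.s., for every }t.
\end{equation}

We use two results of Pardoux and Peng. By \cite[Theorem 1.1]{PP}, for independent noises the equation
$$-dY=g(t,Y,Z)dt+\bar g(t,Y,Z)\dB-Z\,dW,\qquad Y(T)=\xi\in L^2(\F_T),$$
has a unique solution with $Y$ continuous and adapted, $\E\sup_t|Y(t)|^2<\infty$ and $Z\in\M$. The hypotheses are that the coefficients belong to $\M$ for fixed $(Y,Z)$, that $g$ is uniformly Lipschitz, and that the increments of $\bar g$ satisfy $|\Delta\bar g|^2\le C|\Delta Y|^2+c'|\Delta Z|^2$ with $c'<1$. In particular, any data $(Y(T),a,G)$ determine exactly one canonical quadruple. Next, the It\^{o} formula \cite[Lemma 1.3]{PP} gives, for two canonical quadruples and $s\le t$,
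\begin{equation}\label{dual}
\E\langle Y(s),Y'(s)\rangle=\E\langle Y(t),Y'(t)\rangle+\E\int_s^t\big(\langle a,Y'\rangle+\langle Y,a'\rangle+\langle G,G'\rangle-\langle Z,Z'\rangle\big)dr.
\end{equation}
This identity holds first for the copies. It passes to the original space because each expectation involves one time only.

\begin{theorem}[Transfer to independent noises]\label{transfer}
\mbox{}
\begin{itemize}
\item[(i)] Every canonical quadruple satisfies \eqref{diff}. If it has $Y=0$, then $G=0$ and $Z=0$.
\item[(ii)] If (C) holds, every quadruple satisfying \eqref{diff} is canonical.
\item[(iii)] If (C) fails, there are nonzero $\gamma,\kappa\in\M$ with $|\gamma|=|\kappa|$ such that $(0,0,\gamma,\kappa)$ satisfies \eqref{diff}.
\end{itemize}
\end{theorem}

\pf (i) Take a canonical quadruple. In the reference space both stochastic integrals over $[s,t]$ have zero conditional mean given $\G^\circ_{s,t}$. So (D1) holds there, and it is preserved by copying. For $[s,t]\in\pi_N$ put
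\begin{align*}
\alpha_{s,t}&=Y(s)-\E_{s,t}Y(s)-G^N(s)\big(B(t)-B(s)\big)\ \in L^2(\F_s),\\
\beta_{s,t}&=Y(t)-\E_{s,t}Y(t)-Z^N(s)\big(W(t)-W(s)\big)\ \in L^2(\F_t).
\end{align*}
By (D1) we have, in either space,
\begin{equation}\label{split}
R_{s,t}=\alpha_{s,t}-\beta_{s,t}+(t-s)a^N(s),\qquad\sum_{\pi_N}\|(t-s)a^N(s)\|_2^2\le2^{-N}T\|a\|^2.
\end{equation}
In the reference space the remainder equals
$$\int_s^ta^\circ dr+\int_s^t(G-G^N)^\circ\,\dB^\circ-\int_s^t(Z-Z^N)^\circ dW^\circ.$$
So (D2) holds there, by the It\^{o} isometry and \eqref{avg}. Given $\G^\circ_{s,t}$, the variables $\alpha^\circ_{s,t}$ and $\beta^\circ_{s,t}$ are independent and centered, hence orthogonal. Each has the same norm as its original. Therefore
\begin{equation}\label{ab}
\sum_{\pi_N}\big(\|\alpha_{s,t}\|_2^2+\|\beta_{s,t}\|_2^2\big)\to0,
\end{equation}
and \eqref{split} gives (D2) in the original space. If $Y=0$ in $\M$, then $Y(t)=0$ for every $t$, because $Y^\circ$ is continuous in $L^2$. In that case \eqref{ab} reads $\|G^N\|^2+\|Z^N\|^2\to0$.

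\smallskip
(ii) \emph{Step 1: reduction.} Subtract the canonical quadruple with the same $Y(T)$, $a$ and $G$, and take one row of the difference. By (i) we obtain a scalar process $D$ and a row vector process $\zeta\in\M$ with
\begin{equation}\label{hom}
\begin{gathered}
D(T)=0,\qquad\E_{s,t}D(s)=\E_{s,t}D(t)\quad(s<t),\\
\sum_{\pi_N}\big\|D(s)-D(t)+\zeta^N(s)\big(W(t)-W(s)\big)\big\|_2^2\to0.
\end{gathered}
\end{equation}
We must show that $D=0$ and $\zeta=0$.

Let $\mathcal C^j_t$ be the $j$th Wiener chaos of the increments of $B$ on $[t,T]$. By independence,
$$L^2(\HH_t\vee\F^B_{t,T})=\bigoplus_{j\ge0}L^2(\HH_t)\otimes\mathcal C^j_t.$$
Let $\Pi^j_t$ be the projection on the $j$th summand. It commutes with $\E_{s,t}$, which acts only on the factor $L^2(\HH_t)$. We prove by induction the statements
$$(P_j):\qquad\Pi^j_tD(t)=0\quad\hbox{for every dyadic }t.$$
The statement $(P_0)$ holds because $\Pi^0_tD(t)=\E_{t,T}D(t)=\E_{t,T}D(T)=0$.

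\smallskip
\emph{Step 2: $(P_j)$ implies}
\begin{equation}\label{step2}
\Pi^j_r\zeta(r)=0\ \hbox{ for a.e. }r,\qquad\sum_{\pi_N}\|\Pi^j_tD(s)\|_2^2\to0.
\end{equation}
Fix $[s,t]\in\pi_N$. On this interval, $W$ and $B$ are Brownian motions in the filtration $\HH_r\vee\F^B_{t,T}$, with the same bracket as before. The variable $\Pi^j_tD(s)$ is measurable for $\F_s=\G_{s,t}\vee\F^B_{s,t}$, and
$$\E_{s,t}\Pi^j_tD(s)=\E_{s,t}\Pi^j_tD(t)=0.$$
By martingale representation, $\Pi^j_tD(s)=\int_s^tb_N(r)\,dB(r)$. This is a forward It\^{o} integral, and $b_N(r)$ is measurable for $\G_{s,t}\vee\F^B_{s,r}\subseteq\F_s$. For $r\in[s,t)$ put
$$\eta_N(r)=\Pi^j_t\zeta^N(r)=\Pi^j_r\zeta^N(r),$$
where the second equality follows from $\mathcal C^k_t\subseteq\mathcal C^k_r$ for all $k$. By \eqref{avg}, $\eta_N$ converges in $\M$ to $\eta(r)=\Pi^j_r\zeta(r)$.

Apply $\Pi^j_t$ to each term of the sum in \eqref{hom}. By $(P_j)$ and the It\^{o} isometry,
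\begin{equation}\label{energy}
\sum_{\pi_N}\Big\|\int_s^tb_N\,dB+\int_s^t\eta_N\,dW\Big\|_2^2=\E\int_0^T\big(|b_N|^2+|\eta_N|^2+2\langle\eta_N\rho,b_N\rangle\big)dr\to0.
\end{equation}
The triangle inequality then gives $\|b_N\|\le\|\eta_N\|+o(1)$.

We now replace $\rho$ by $\bar\rho$. For $r\in[s,t)$ put $\rho_N(r)=(t-s)^{-1}\int_s^t\E[\rho(\tau)|\HH_s]\,d\tau$. Martingale convergence on the predictable $\sigma$-field gives $\rho_N\to\rho$ in measure, and \eqref{avg} gives $\bar\rho^N\to\bar\rho$ in measure. All these matrices have operator norm at most one. Since $\F^B_{s,T}$ is independent of $\HH_s$,
$$\E[\rho_N(r)|\F_s]=\E[\rho_N(r)|\F^W_s]=\bar\rho^N(r).$$
Both $\eta_N(r)$ and $b_N(r)$ are $\F_s$-measurable. Hence
$$\E\int_0^T\langle\eta_N(\rho-\bar\rho),b_N\rangle dr=\E\int_0^T\big\langle\eta_N(\rho-\rho_N+\bar\rho^N-\bar\rho),\,b_N\big\rangle dr.$$
On the right, the first factor tends to zero in $L^2$ and the second is bounded in $L^2$. So \eqref{energy} holds with $\bar\rho$ in place of $\rho$ in the last integral. Completing the square,
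$$\E\int_0^T|b_N+\eta_N\bar\rho|^2dr+\E\int_0^T\big(|\eta_N|^2-|\eta_N\bar\rho|^2\big)dr\to0.$$
Both terms are nonnegative, so $|\eta|=|\eta\bar\rho|$ a.e. Condition (C) forces $\eta=0$. Then $\|b_N\|\le\|\eta_N\|+o(1)\to0$, which proves \eqref{step2}.

\smallskip
\emph{Step 3: induction.} Assume $(P_0),\dots,(P_k)$. For $[s,t]\in\pi_N$ write $D(s)=\sum_{i,j}D^{i,j}$, where $D^{i,j}$ has chaos order $i$ in the increments of $B$ on $[s,t]$ and order $j$ in those on $[t,T]$. This sum is orthogonal, and
$$\Pi^{k+1}_sD(s)=\sum_{i+j=k+1}D^{i,j},\qquad\Pi^j_tD(s)=\sum_iD^{i,j}.$$
By \eqref{hom}, we also have $D^{0,k+1}=\Pi^{k+1}_t\E_{s,t}D(s)=\E_{s,t}\Pi^{k+1}_tD(t)$. It follows that
$$\|\Pi^{k+1}_sD(s)\|_2^2\le\|\Pi^{k+1}_tD(t)\|_2^2+\sum_{j=0}^k\|\Pi^j_tD(s)\|_2^2.$$
Sum these inequalities from a fixed dyadic time up to $T$, and let $N\to\infty$. By $D(T)=0$ and \eqref{step2} we obtain $(P_{k+1})$.

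Thus $D(t)=0$ for every dyadic $t$, and $\zeta=0$ by \eqref{step2}. For any $r<T$ and dyadic $t>r$ we have $\E_{r,t}D(r)=\E_{r,t}D(t)=0$. As $t\downarrow r$, the $\sigma$-fields $\G_{r,t}$ increase to $\F_r$, so $D(r)=0$.

\smallskip
(iii) Suppose that $A=\{|\bar\rho|_{\op}=1\}$ has positive measure. A Borel choice of a leading singular vector gives an $(\F^W_t)$-predictable row vector $\kappa$ with $|\kappa|=|\kappa\bar\rho|=1_A$. Put $\gamma=\kappa\bar\rho$. For forward It\^{o} integrals in $(\HH_t)$,
$$\Big\|\int_s^t\gamma\,dB-\int_s^t\kappa\,dW\Big\|_2^2=\E\int_s^t\big(|\gamma|^2+|\kappa|^2-2\langle\kappa\bar\rho,\gamma\rangle\big)dr=0.$$
The averages $\gamma^N(s)$ and $\kappa^N(s)$ are $\F^W_s$-measurable. So the quadruple $(0,0,\gamma,\kappa)$ has
$$\sum_{\pi_N}\|R_{s,t}\|_2^2\le2\|\gamma^N-\gamma\|^2+2\|\kappa^N-\kappa\|^2\to0,$$
and (D1) is trivial. If $m>1$, append zero rows to $\gamma$ and $\kappa$. \epf

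\subsection{Comparison with Riemann sums and Skorohod integrals}

For $\rho=0$, Theorem \ref{transfer} says that \eqref{diff} is the usual It\^{o} equation. We now compare it with the standard notions when $\rho\neq0$. For deterministic $h\in L^2(0,T;\R^d)$ and $k\in L^2(0,T;\R^\ell)$ put
$$e(t)=\exp\Big(\int_0^th^*dW-\frac12\int_0^t|h|^2dr+\int_t^Tk^*dB-\frac12\int_t^T|k|^2dr\Big).$$
We call the quadruple $(\chi e,-\chi'e,\chi ek^*,\chi eh^*)$ \emph{elementary} if $h$, $k$ and $\chi:[0,T]\to\R^m$ are of class $C^1$.

\begin{proposition}\label{consist}
(a) For every $\rho$, an elementary quadruple satisfies
\begin{equation}\label{riem}
Y(s)-Y(t)=\int_s^ta\,dr+\lim\sum_j\Big[G(t_{j+1})\big(B(t_{j+1})-B(t_j)\big)-Z(t_j)\big(W(t_{j+1})-W(t_j)\big)\Big],
\end{equation}
with convergence in probability along partitions of $[s,t]$ whose mesh tends to zero. The canonical quadruples are the closed linear span of the elementary ones for the norm $\sup_t\|Y(t)\|_2+\|a\|+\|G\|+\|Z\|$.

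(b) Let $\rho$ be deterministic with $|\rho|_{\op}<1$ a.e. Then \eqref{diff} holds if and only if, for every $t$, the process $(-Z,G)1_{[t,T]}$ is Skorohod integrable with respect to the Gaussian process $(W,B)$, with integral $Y(t)-Y(T)-\int_t^Ta\,dr$.
\end{proposition}

\pf In the reference space let $F^\circ$ be the exponential of $\int_0^Th^*dW^\circ+\int_0^Tk^*dB^\circ$, normalized to have mean one. Then $\E[F^\circ|\F^\circ_r]=e^\circ(r)$. Multiplying \eqref{ito} by $F^\circ$ and taking expectations gives
\begin{equation}\label{test}
\E[Y(t)e(t)]=\E[Y(T)e(T)]+\E\int_t^T(a+Gk-Zh)\,e\,dr.
\end{equation}
Each term is unchanged by copying. The variables $F^\circ$ are total in $L^2(\sigma(W^\circ,B^\circ))$ when $(h,k)$ ranges over a dense set. So a quadruple is canonical if and only if \eqref{test} holds for all $t$ and a dense set of $(h,k)$.

(a) Write $e(t)=e(0)L(t)$. The process $L$ is an $(\HH_t)$-semimartingale with
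$$dL=L\big(h^*dW-k^*dB+(|k|^2-h^*\rho k)\,dt\big).$$
The left endpoint sums of $\chi Lh^*$ against $W$ converge to the It\^{o} integral. The right endpoint sums of $\chi Lk^*$ against $B$ converge to the It\^{o} integral plus the bracket $\int\chi L(h^*\rho k-|k|^2)dr$. The product rule for $\chi L$, multiplied by $e(0)$, now gives \eqref{riem}. Applied in the reference space, this also shows that elementary quadruples are canonical.

By \eqref{dual}, the stated norm of a canonical quadruple is equivalent to the $L^2$ norm of its data $(Y(T),a,G)$. It therefore suffices to show that the data of elementary quadruples are total, and we may take $m=1$. Let $(\vartheta,V,Q)$ be orthogonal to all of them, and put $I(t)=\E\int_0^tQk\,e\,dr$. Integration by parts gives
$$\chi(T)\big(\E[\vartheta e(T)]+I(T)\big)-\int_0^T\chi'(t)\big(\E[V(t)e(t)]+I(t)\big)dt=0.$$
Since $\chi(T)$ and $\chi'$ are arbitrary, both expressions in large parentheses vanish, the second for a.e.\ $t$. Using a countable dense set of $(h,k)$, we obtain $V^\circ(t)=-\int_0^tQ^\circ\,\dB^\circ$ for a.e.\ $t$. The left side is $\F^\circ_t$-measurable, and the right side has zero conditional mean given $\F^\circ_t$. Hence $V=0$ and $Q=0$, and then $\vartheta=0$.

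(b) The process $(W,B)$ is Gaussian, with covariance rate $\Sigma=\left(\begin{smallmatrix}I&\rho\\ \rho^*&I\end{smallmatrix}\right)$. For $w\in L^2(0,T;\R^{d+\ell})$ let $F$ be the normalized exponential of $\int_0^Tw^*d(W,B)$, and put $(h,k)=\Sigma w$. These exponentials span a core of the Malliavin derivative. So the Skorohod identity in (b) is equivalent to
$$\E\Big[F\Big(Y(t)-Y(T)-\int_t^Ta\,dr\Big)\Big]=\E\Big[F\int_t^T(Gk-Zh)\,dr\Big]\quad\hbox{for all }w.$$
Under $F\cdot P$ the processes $W$ and $B$ acquire the drifts $h$ and $k$, so $\E[F|\F_r]=e(r)$. The last display is therefore \eqref{test} for $(h,k)$ in the range of $\Sigma$. This range is dense, because multiplication by $\Sigma$ is self-adjoint and injective. Theorem \ref{transfer} completes the proof. \epf

By (a), any notion of solution that is linear, is closed in the above norm, and accepts \eqref{riem} for elementary quadruples must accept all canonical quadruples. If it gives uniqueness for the state equation below, it therefore gives the canonical state.

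\subsection{The state equation and the games}

Write $x=(y,z,Y,Z)\in\R^n\times\R^{n\times\ell}\times\R^m\times\R^{m\times d}$. For $i=1,2$, let $U_i$ be a nonempty Borel subset of a convex Borel set $K_i\subseteq\R^{n_i}$. Player $i$ has the information $\mathcal E^i_t\subseteq\F_t$. As is tacit in \cite{HX}, we assume that conditional expectations of integrable processes given $\mathcal E^i_t$ have jointly measurable versions. The set $\U_i$ of admissible controls consists of the $U_i$-valued $v_i\in\M$ such that $v_i(t)$ is $\mathcal E^i_t$-measurable for a.e.\ $t$.

For $v=(v_1,v_2)\in\U_1\times\U_2$, the state $X=(y,z,Y,Z)$ is to satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
-dY&=g(t,Y,Z,v)\,dt+\bar g(t,Y,Z,v)\,\dB-Z\,dW,&\quad Y(T)&=\xi,\\
dy&=f(t,X,v)\,dt+\bar f(t,X,v)\,dW-z\,\dB,&y(0)&=\phi(Y(0)).
\end{aligned}\right.
\end{equation}
This means that the quadruples $(Y,g,\bar g,Z)$ and $(y,-f,z,\bar f)$ satisfy Definition \ref{def}. A solution is called canonical if both quadruples are. The payoffs are
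\begin{equation}\label{pay}
J_i(v)=\E\Big[\int_0^Tl_i(t,X(t),v(t))\,dt+\Phi_i\big(Y(0),y(T)\big)\Big].
\end{equation}
The payoffs of \cite{HX} are the separated case $\Phi_i(Y,y)=\varphi_i(Y)+\gamma_i(y)$.

\medskip
\noindent Assumption (H1): We have $\xi\in L^2(\F_T)$. The functions $f,\bar f,g,\bar g,l_i$ are Borel, may depend on $\omega$ through $\Theta(t)$, and are $C^1$ in $(x,v)$ for $v\in K_1\times K_2$. The functions $\phi$ and $\Phi_i$ are deterministic and $C^1$. For fixed $(x,v)$, the processes $f,\bar f,g,\bar g$ belong to $\M$ and $l_i$ is integrable. The derivatives of $f,\bar f,g,\bar g,\phi$ are uniformly bounded, and those of $l_i,\Phi_i$ have uniformly linear growth. Finally, for a constant $c<1$,
$$|\bar g_Z|_{\op}^2\le c,\qquad|\bar f_z|_{\op}^2\le c.$$

\begin{theorem}[Exact condition for well-posedness]\label{wp}
Let (H1) hold and $v\in\U_1\times\U_2$. Then \eqref{state} has exactly one canonical solution $X^v$. If (C) holds, it has no other solution. If (C) fails, it has a continuum of solutions whose components $Y$ are pairwise different.
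\end{theorem}

\pf In the reference space, \cite[Theorem 1.1]{PP} solves the first equation uniquely. After reversing time and exchanging the noises, it also solves the second. Copying back gives $X^v$. By Theorem \ref{transfer} this is a solution, and it is the only one under (C).

Suppose that (C) fails, and take $\gamma,\kappa$ from Theorem \ref{transfer}(iii). For $\lambda\in\R$ let $(Y^\lambda,\tilde Z^\lambda)$ be the canonical solution of
$$-dY=g(t,Y,\tilde Z-\lambda\kappa,v)\,dt+\big[\bar g(t,Y,\tilde Z-\lambda\kappa,v)+\lambda\gamma\big]\dB-\tilde Z\,dW,\qquad Y(T)=\xi.$$
Subtracting $\lambda(0,0,\gamma,\kappa)$, we see that $(Y^\lambda,\tilde Z^\lambda-\lambda\kappa)$ solves the first equation of \eqref{state}. The second equation then has a canonical solution. Suppose that $Y^\lambda=Y^{\lambda'}$. The last assertion of Theorem \ref{transfer}(i) gives $\tilde Z^\lambda=\tilde Z^{\lambda'}$ and
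$$\bar g(t,Y^\lambda,\tilde Z^\lambda-\lambda\kappa,v)-\bar g(t,Y^\lambda,\tilde Z^\lambda-\lambda'\kappa,v)=(\lambda'-\lambda)\gamma.$$
Hence $|\lambda-\lambda'|^2|\gamma|^2\le c|\lambda-\lambda'|^2|\kappa|^2$. Since $|\gamma|=|\kappa|$ is not identically zero and $c<1$, we get $\lambda=\lambda'$. \epf

From now on we assume (C), so that the payoffs are determined by the controls.

\medskip
{\it Problem (NZSG):} Find an equilibrium point, that is, a pair $u=(u_1,u_2)\in\U_1\times\U_2$ such that $J_1(u)\ge J_1(v_1,u_2)$ and $J_2(u)\ge J_2(u_1,v_2)$ for all admissible $v_1,v_2$.

\smallskip
{\it Problem (ZSG):} Let $J$ be a payoff of the form \eqref{pay}, with data $l$ and $\Phi$ as in (H1). Find a saddle point, that is, a pair $u$ such that $J(u_1,v_2)\le J(u)\le J(v_1,u_2)$ for all admissible $v_1,v_2$.

\section{Differential games of FBDSDEs with correlated noises}

\subsection{Nonzero-sum case}

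Fix $u\in\U_1\times\U_2$ with state $X=(y,z,Y,Z)$, and put $S=(Y(0),y(T))$. The Hamiltonian of player $i$ is that of \cite{HX}:
\begin{equation}\label{ham}
H_i=\langle q_i,f\rangle+\langle\bar q_i,\bar f\rangle-\langle p_i,g\rangle-\langle\bar p_i,\bar g\rangle+l_i.
\end{equation}
We write $H_i(t,x,w)$ for its value when player $i$ takes the action $w$, the other player follows $u$, and the adjoint processes are inserted. We write $H_i(t)=H_i(t,X(t),u_i(t))$, and denote gradients at this point by subscripts. The adjoint equation, in the sense of Definition \ref{def}, is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp_i&=-H_{iY}(t)\,dt-H_{iZ}(t)\,dW-\bar p_i\,\dB,\\
-dq_i&=H_{iy}(t)\,dt+H_{iz}(t)\,\dB-\bar q_i\,dW,\\
p_i(0)&=-\E[\Phi_{iY}(S)|\F_0]-\phi_Y(Y(0))^*q_i(0),\qquad q_i(T)=\E[\Phi_{iy}(S)|\F_T].
\end{aligned}\right.
\end{equation}
The two conditional expectations are computed under the true joint law of $(W,B)$.

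The equation for $(q_i,\bar q_i)$ does not involve $(p_i,\bar p_i)$. Both equations are linear, with bounded coefficients and square integrable data. The process $\bar q_i$ enters $H_{iz}$ through $\bar f_z^*$, and $\bar p_i$ enters $H_{iZ}$ through $-\bar g_Z^*$. Both operators have norm at most $\sqrt c$. Hence, as in Theorem \ref{wp}, equation \eqref{adj} has a unique solution, and it is canonical. We also define the random function
$$\Psi_i(Y',y')=\Phi_i(Y',y')+\langle q_i(0),\phi(Y')\rangle,\qquad(Y',y')\in\R^m\times\R^n.$$

\begin{lemma}\label{lem}
Let (H1) and (C) hold. Let $v$ be obtained from $u$ by replacing $u_i$ with $v_i\in\U_i$. Put $\Delta X=X^v-X$ and $\Delta S=(\Delta Y(0),\Delta y(T))$. Then
\begin{align}
J_i(v)-J_i(u)={}&\E\int_0^T\big(H_i(t,X^v(t),v_i(t))-H_i(t)-\langle H_{ix}(t),\Delta X(t)\rangle\big)dt\nonumber\\
&+\E\big[\Psi_i(S+\Delta S)-\Psi_i(S)-\langle\nabla\Psi_i(S),\Delta S\rangle\big].\label{incr}
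\end{align}
Moreover, put $\delta f(t)=f(t,X(t),v(t))-f(t,X(t),u(t))$, and likewise for $\bar f,g,\bar g$. Then, for a constant $C$ independent of $v_i$,
\begin{equation}\label{stab}
\|\Delta X\|+\|\Delta S\|_2\le C\Big(\int_0^T\big(\|\delta f(t)\|_2+\|\delta g(t)\|_2\big)dt+\|\delta\bar f\|+\|\delta\bar g\|\Big).
\end{equation}
\end{lemma}

\pf Let $\Delta f=f(t,X^v,v)-f(t,X,u)$, and likewise for the other coefficients. By \eqref{dual} and $\Delta Y(T)=0$,
\begin{align*}
\E\langle q_i(0),\Delta y(0)\rangle&=\E\langle q_i(T),\Delta y(T)\rangle\\
&\quad+\E\int_0^T\big(\langle H_{iy},\Delta y\rangle+\langle H_{iz},\Delta z\rangle-\langle q_i,\Delta f\rangle-\langle\bar q_i,\Delta\bar f\rangle\big)dt,\\
\E\langle p_i(0),\Delta Y(0)\rangle&=\E\int_0^T\big(\langle H_{iY},\Delta Y\rangle+\langle H_{iZ},\Delta Z\rangle+\langle p_i,\Delta g\rangle+\langle\bar p_i,\Delta\bar g\rangle\big)dt.
\end{align*}
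Add these identities and use \eqref{ham}. We find that $\E\int_0^T\Delta l_i\,dt$ equals the integral term of \eqref{incr} plus
$$\E\big[\langle q_i(0),\Delta y(0)\rangle+\langle p_i(0),\Delta Y(0)\rangle-\langle q_i(T),\Delta y(T)\rangle\big].$$
Now insert the boundary conditions of \eqref{state} and \eqref{adj}. The conditional expectations can be dropped, because $\Delta Y(0)$ is $\F_0$-measurable and $\Delta y(T)$ is $\F_T$-measurable. Adding the increment of $\E\Phi_i$ gives \eqref{incr}.

Next fix $c'\in(c,1)$. Applying \eqref{dual} to $|\Delta Y|^2$, with (H1) and Young's inequality, we get
\begin{align*}
\|\Delta Y(t)\|_2^2+(1-c')\int_t^T\|\Delta Z\|_2^2\,dr\le{}&C\int_t^T\|\Delta Y\|_2^2\,dr+C\|\delta\bar g\|^2\\
&+2\sup_r\|\Delta Y(r)\|_2\int_0^T\|\delta g\|_2\,dr.
\end{align*}
By Gronwall's and Young's inequalities, $\sup_t\|\Delta Y(t)\|_2+\|\Delta Z\|$ is bounded by the right side of \eqref{stab}. The same computation for $|\Delta y|^2$ on $[0,t]$, with $\|\Delta y(0)\|_2\le C\|\Delta Y(0)\|_2$, bounds $\sup_t\|\Delta y(t)\|_2+\|\Delta z\|$. \epf

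\begin{theorem}[Maximum principle for nonzero-sum games]\label{mp}
Let (H1) and (C) hold, and let $u$ be an equilibrium point of Problem (NZSG). Let $X$ and $(p_i,\bar p_i,q_i,\bar q_i)$ be the unique solutions of \eqref{state} and \eqref{adj}. Let $i\in\{1,2\}$ and $v_i\in\U_i$.

(a) If $U_i$ is convex, then
\begin{equation}\label{vi}
\big\langle\E[H_{iv_i}(t)\,|\,\mathcal E^i_t],\ v_i(t)-u_i(t)\big\rangle\le0\qquad a.e.\ a.s.
\end{equation}

(b) If $\bar f$ and $\bar g$ do not depend on the action of player $i$, then, whether or not $U_i$ is convex,
\begin{equation}\label{max}
\E\big[H_i(t,X(t),v_i(t))-H_i(t)\,\big|\,\mathcal E^i_t\big]\le0\qquad a.e.\ a.s.
\end{equation}
\end{theorem}

\pf Let $\epsilon\downarrow0$ along a sequence. Suppose that $v_i^\epsilon\in\U_i$, that $\|v_i^\epsilon-u_i\|\to0$, and that the right side of \eqref{stab} is $O(\epsilon)$. We claim that
\begin{equation}\label{first}
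J_i(v^\epsilon)-J_i(u)=\E\int_0^T\big(H_i(t,X(t),v_i^\epsilon(t))-H_i(t)\big)dt+o(\epsilon).
\end{equation}
The integrands in \eqref{incr} and \eqref{first} differ by $\langle A^\epsilon,\Delta X\rangle$, where
$$A^\epsilon(t)=\int_0^1\big[H_{ix}\big(t,X(t)+\lambda\Delta X(t),v_i^\epsilon(t)\big)-H_{ix}(t)\big]d\lambda.$$
By continuity of the derivatives, $A^\epsilon\to0$ in measure. Also
$$|A^\epsilon|\le C\big(1+|p_i|+|\bar p_i|+|q_i|+|\bar q_i|+|X|+|\Delta X|+|u|+|v_i^\epsilon|\big),$$
and the right side converges in $L^2$. Vitali's theorem gives $\|A^\epsilon\|\to0$. Since $\|\Delta X\|=O(\epsilon)$, this difference contributes $o(\epsilon)$. The same argument, with the bound $C(1+|q_i(0)|+|S|+|\Delta S|)$, shows that the second line of \eqref{incr} is $o(\epsilon)$. This proves \eqref{first}. Its left side is nonpositive because $u$ is an equilibrium point.

(a) Take $v_i^\epsilon=u_i+\epsilon(v_i-u_i)$. Divide \eqref{first} by $\epsilon$ and use dominated convergence to get
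$$\E\int_0^T\big\langle\E[H_{iv_i}(t)|\mathcal E^i_t],v_i(t)-u_i(t)\big\rangle dt\le0.$$
Let $\Gamma\subseteq[0,T]\times\Omega$ be the set where the integrand is positive. The control $1_\Gamma v_i+1_{\Gamma^c}u_i$ is admissible, and the inequality for this control shows that $\Gamma$ is null.

(b) Let $\tau<T$ be a Lebesgue point of the two integrable functions $\|v_i(t)-u_i(t)\|_2$ and $\E[H_i(t,X(t),v_i(t))-H_i(t)]$. Let $v_i^\epsilon$ equal $v_i$ on $[\tau,\tau+\epsilon]$ and $u_i$ elsewhere. Since $\delta\bar f=0$ and $\delta\bar g=0$, the right side of \eqref{stab} is $O(\epsilon)$. Thus \eqref{first} gives
$$\E\big[H_i(\tau,X(\tau),v_i(\tau))-H_i(\tau)\big]\le0\qquad\hbox{for a.e. }\tau.$$
Apply this to $1_\Gamma v_i+1_{\Gamma^c}u_i$, where $\Gamma$ is now the set on which \eqref{max} fails. Again $\Gamma$ is null. \epf

For the payoffs of \cite{HX}, the correlation has no effect on the form of the equilibria.

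\begin{corollary}[Separated end payoffs]\label{cor}
Let (H1) and (C) hold, and let $\Phi_i(Y,y)=\varphi_i(Y)+\gamma_i(y)$ for $i=1,2$. Then $u$ is an equilibrium point if and only if $u^\circ$ is an equilibrium point of the game with independent noises and copied data and information.
\end{corollary}

\pf Copying is a bijection between the admissible controls of the two games. By Theorem \ref{wp} it maps states to states. Each term of $J_i$ involves one time only, so the payoffs agree. \epf

\begin{remark}
Theorem \ref{transfer} does not refer to a particular equation. The same reasoning applies to any system whose coefficients and boundary conditions at time $t$ depend only on $\Theta(t)$, the current state and control, and their law, provided the end payoff is separated. So the maximum principles of \cite{HPW,ZS,SW} also hold with independence replaced by (C), when solutions are understood as in Definition \ref{def} and the other hypotheses are kept.
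\end{remark}

We turn to sufficiency, under conditions of the classical Mangasarian and Arrow types.

\begin{theorem}[Verification theorem for nonzero-sum games]\label{ver}
Let (H1) and (C) hold, and let $u\in\U_1\times\U_2$. Suppose that, for each $i$, the function $\Psi_i$ is a.s.\ concave and one of the following conditions holds a.e.\ a.s.
\begin{itemize}
\item[(A)] $U_i$ is convex, $H_i(t,x,w)$ is concave in $(x,w)$, and \eqref{vi} holds for each $v_i\in\U_i$.
\item[(B)] $\hat H_i(t,x)=\sup_{w\in U_i}H_i(t,x,w)$ is finite and concave in $x$, and $H_i(t)=\hat H_i(t,X(t))$.
\end{itemize}
Then $u$ is an equilibrium point of Problem (NZSG).
\end{theorem}

\pf The second line of \eqref{incr} is nonpositive. Under (A), the integrand in \eqref{incr} is at most $\langle H_{iv_i}(t),v_i(t)-u_i(t)\rangle$, whose expectation is nonpositive by \eqref{vi}. Under (B), the differentiable function $H_i(t,\cdot,u_i(t))$ lies below $\hat H_i(t,\cdot)$ and touches it at $X(t)$. So every supergradient of $\hat H_i(t,\cdot)$ at $X(t)$ equals $H_{ix}(t)$, and
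$$H_i(t,X^v(t),v_i(t))\le\hat H_i(t,X^v(t))\le H_i(t)+\langle H_{ix}(t),\Delta X(t)\rangle.$$
In both cases $J_i(v)\le J_i(u)$. \epf

\begin{remark}
The pointwise maximum in (B) cannot be replaced by the conditional maximum used in \cite[Theorem 3.2]{HX}, even for $\rho=0$. Take $T=2$, scalar states, trivial information and $J_2=0$. Let player 1 choose $w=(w',w'')$ in the closed unit disc. Let $g=\bar g=\bar f=\Phi_1=0$, $f=w'$ and $\phi(Y)=Y$. Let $\xi$ be $\F^W_1$-measurable and uniform on $[-\pi,\pi]$, and let
$$l_1=1_{\{t\ge1\}}\big[\sin^2y+(w'\cos Y+w''\sin Y)\cos^2y\big].$$
For $u_1=0$, the component $y$ and the adjoint processes vanish. The function $\hat H_1=1_{\{t\ge1\}}$ is concave in $x$, and $\E H_1(t,X(t),w)=0$ for all $w$. However, every control has payoff $J_1=\int_1^2\sin^2y(t)\,dt$. This is zero for $u_1$ and positive for the constant control $(1,0)$.
\end{remark}

\subsection{Zero-sum case}

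Saddle points of $J$ are the equilibrium points for $J_1=-J$ and $J_2=J$. Let $H$ and $(p,\bar p,q,\bar q)$ be given by \eqref{ham} and \eqref{adj} with the data $l$ and $\Phi$. Write $H[t;w_1,w_2]$ for the value of $H$ along $X$ and these adjoint processes, at the actions $(w_1,w_2)$.

\begin{theorem}[Maximum principle for zero-sum games]
Let (H1) and (C) hold, let $u$ be a saddle point of Problem (ZSG), and let $(v_1,v_2)\in\U_1\times\U_2$. If $U_1$ and $U_2$ are convex, then a.e.\ a.s.
$$\big\langle\E[H_{v_2}(t)|\mathcal E^2_t],v_2(t)-u_2(t)\big\rangle\le0\le\big\langle\E[H_{v_1}(t)|\mathcal E^1_t],v_1(t)-u_1(t)\big\rangle.$$
If $\bar f$ and $\bar g$ are uncontrolled, then, without convexity, a.e.\ a.s.
$$\E\big[H[t;u_1(t),v_2(t)]-H(t)\,\big|\,\mathcal E^2_t\big]\le0\le\E\big[H[t;v_1(t),u_2(t)]-H(t)\,\big|\,\mathcal E^1_t\big].$$
\end{theorem}

\pf By linearity and uniqueness for \eqref{adj}, the adjoint processes of player 2 are $(p,\bar p,q,\bar q)$, and those of player 1 are their negatives. Hence $H_2=H$ and $H_1=-H$, and Theorem \ref{mp} applies. \epf

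The same substitution in Theorem \ref{ver} gives sufficient conditions for a saddle point.

\section{An example on a nonzero-sum game}

{\bf Example:} Consider the game \eqref{ex1}--\eqref{ex2} with $U_1=U_2=\R$ and any correlation process satisfying (C). Player 1 observes nothing, so $v_1$ is deterministic. Player 2 observes $\mathcal E^2_t=\F^W_t$. Assumption (H1) holds because $|\mu|<1$. Put
$$\lambda_i=\frac{\theta_i}{1+\theta_i},\qquad L(t)=e^{\mu B(t)-\mu^2t/2},\qquad\hat\rho(t)=\E[L(t)\rho(t)\,|\,\F^W_t].$$

\noindent{\bf Solving:} $(i)$ Candidates. Let $e$ be the exponential of Section 2.2 with $h=1$ and $k=\mu$. For an admissible pair $u$, one checks in the reference space that
$$Y(t)=e(t)+\int_t^Tu_1\,dB,\qquad Z(t)=e(t),\qquad y(t)=M\,\E[Y(0)|\F^B_{t,T}]+\int_0^tu_2\,dW.$$
Since $e(0)=L(T)$, the difference $\Lambda=Y(0)-y(T)$ can be written with forward It\^{o} integrals in $(\HH_t)$:
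\begin{equation}\label{lam}
\Lambda=1-M+\int_0^T(\mu L+u_1)\,dB-\int_0^Tu_2\,dW.
\end{equation}
The Hamiltonians are $H_i=\bar q_iv_2-\bar p_i(\mu Z+v_1)-\frac12v_i^2$, and \eqref{adj} becomes
\begin{align*}
dp_i&=\mu\bar p_i\,dW-\bar p_i\,\dB,&p_i(0)&=\theta_i\E[\Lambda|\F_0]-Mq_i(0),\\
dq_i&=\bar q_i\,dW,&q_i(T)&=\theta_i\E[\Lambda|\F_T].
\end{align*}
Condition \eqref{vi} is equivalent to
\begin{equation}\label{cand}
u_1(t)=-\E\bar p_1(t),\qquad u_2(t)=\E[\bar q_2(t)|\F^W_t].
\end{equation}

$(ii)$ Filtering. We have $q_i(t)=\theta_i\E[\Lambda|\F^W_t]$. So $q_i(0)$ is constant and $\bar q_i$ is $(\F^W_t)$-predictable. Multiply \eqref{lam} by $\int_0^Tw\,dW$, for bounded $(\F^W_t)$-predictable $w$, and take expectations. This gives
$$\bar q_2=\theta_2(\mu\hat\rho+u_1\bar\rho-u_2).$$
For deterministic $k$, apply \eqref{dual} to $p_1$ and the quadruple $(\int_\cdot^Tk\,dB,0,k,0)$. We obtain
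$$\int_0^Tk\,\E\bar p_1\,dt=\E\Big[p_1(0)\int_0^Tk\,dB\Big]=\theta_1\E\Big[\Lambda\int_0^Tk\,dB\Big].$$
By \eqref{lam}, $\E\bar p_1=\theta_1(\mu+u_1-\E[\bar\rho u_2])$. Thus \eqref{cand} is equivalent to
$$u_1=\lambda_1\big(\E[\bar\rho u_2]-\mu\big),\qquad u_2=\lambda_2(\mu\hat\rho+u_1\bar\rho).$$
Its only solution is
\begin{equation}\label{eq}
u_1(t)=-\mu\lambda_1\,\frac{1-\lambda_2\E[\bar\rho(t)\hat\rho(t)]}{1-\lambda_1\lambda_2\E[\bar\rho(t)^2]},\qquad u_2(t)=\lambda_2\big(\mu\hat\rho(t)+u_1(t)\bar\rho(t)\big).
\end{equation}

$(iii)$ Verification. The denominator in \eqref{eq} is at least $1-\lambda_1\lambda_2>0$, and $\hat\rho\in\M$, so the pair is admissible. Each $\Psi_i$ is concave, and each $H_i$ is concave in $(x,v_i)$. By Theorems \ref{mp} and \ref{ver}, the pair \eqref{eq} is the unique equilibrium point. For constant $\rho\in(-1,1)$ it is
$$u_1=-\mu\lambda_1\frac{1-\lambda_2\rho^2}{1-\lambda_1\lambda_2\rho^2},\qquad u_2(t)=\lambda_2\rho\Big(u_1+\mu\,e^{\mu\rho W(t)-\mu^2\rho^2t/2}\Big).$$
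With independent noises, player 2 does nothing. When $\mu\rho\ne0$, player 2 uses the observed noise $W$ to hedge part of the exposure to $B$. So Corollary \ref{cor} does not extend to payoffs that couple the two ends.

\section{Conclusion}

For two Brownian motions in a common filtration and coefficients satisfying (H1), the maximum principle of \cite{HX} holds with independence replaced by (C). This is exactly the condition under which the controls determine the state in the sense of Definition \ref{def}. The Hamiltonian keeps its form. The correlation acts on equilibria through the conditional expectations in the boundary values of the adjoint equation. If (C) fails, the results of Section 3 remain valid when only canonical solutions are admitted, since (C) is used there only to know that solutions are canonical.

We have not shown that the two stochastic integrals exist separately, or that the state has continuous paths when $\rho\neq0$. We have also not treated a player who has a nonconvex action set and controls a diffusion coefficient.

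\end{document}
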